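# Optimal Portfolios and the Choice of Reference Measure in Markets with Continuous Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

In Pliska's optimal portfolio problem, a strategy is admissible if its discounted value is a martingale under an arbitrarily selected martingale measure. This paper determines when that selection affects the maximum expected utility, assuming continuous prices and utility functions that are finite on the real line. The selection is immaterial for all investors if and only if every positive stopping time ends a nontrivial stochastic interval on which the market is either complete or frozen. In every case, a generic selection gives the largest possible value. For quasi-left-continuous filtrations, this value is obtained by imposing the martingale requirement only where the market is complete. If, in addition, prices never pause and the market is incomplete, it equals the expected utility of unlimited wealth. For exponential utility in a class of Brownian models, every intermediate value also occurs, with an optimal wealth given by the complete market formula.

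## 1. Introduction

A model of continuous trading needs a rule that excludes doubling strategies. Harrison and Pliska (1981) fixed one equivalent martingale measure, the reference measure, and required discounted portfolio values to be nonnegative martingales under it. Pliska (1984) kept the martingale requirement and dropped nonnegativity. The attainable wealths then form a linear space, over which expected utility can be maximized by convex analysis. He observed that admissibility might depend on the reference measure, but his explicit solutions concern complete markets, where there is only one.

The question studied here is this: in which markets does the reference measure affect the investor's maximum expected utility, and by how much?

Particular constructions show that it can have an effect. Schachermayer (1993) and Delbaen and Schachermayer (1998) found positive continuous processes that are martingales under one measure and strict local martingales under an equivalent one. Biagini, Föllmer, and Nedelcu (2014) used this phenomenon to model bubbles. The closest earlier result is that of Schachermayer (2003), who built a market in which a martingale under one finite entropy measure gives more exponential utility than the usual optimum. Černý and Kallsen (2008) gave a quadratic counterpart. The subsequent theory avoids the difficulty by defining admissibility through many measures at once, or by approximation; see Delbaen et al. (2002) and Biagini and Černý (2011). This work does not identify the markets in which the difficulty occurs, and one could take the examples to be exceptional.

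The present paper gives a necessary and sufficient condition, for continuous prices and an arbitrary filtration. Incompleteness is not the criterion. What matters is whether trading opportunities and unhedgeable news can alternate without end as time moves forward. The same condition decides whether the original Harrison–Pliska class of nonnegative portfolios depends on the reference measure.

The dependence turns out to be the rule in familiar incomplete models. Suppose the filtration is quasi-left-continuous and prices are never constant on an interval. Then either the market is complete, or a generic reference measure lets the investor approach the utility of unlimited wealth.

Section 2 sets up the model, and Section 3 proves the characterization. Section 4 computes the largest value when the filtration is quasi-left-continuous. Sections 5 and 6 treat exponential utility and geometric Brownian motion, and Section 7 records what remains open.

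## 2. Formulation and Preliminaries

Fix a probability space $(\Omega,\mathcal F,P)$ and a filtration $\{\mathcal F_t;\,0\le t\le T\}$ satisfying the usual conditions, with $T<\infty$, $\mathcal F_0$ trivial, and $\mathcal F_T=\mathcal F$. The discounted price process $Z=(Z^1,\dots,Z^K)$ is strictly positive and **continuous**. Write $|Z|=Z^1+\dots+Z^K$. The set $\mathbb P$ of equivalent probability measures making $Z$ a martingale is assumed nonempty.

A *gains process* is a stochastic integral $G=\int\phi\,dZ$ with $\phi$ predictable and $Z$-integrable. For a reference measure $Q\in\mathbb P$, the attainable wealths are
$$C(Q)=\{G_T:\ G\text{ is a gains process and a }Q\text{-martingale}\}.$$

A *utility function* is a map $u:\mathbb R\times\Omega\to\mathbb R$ that is concave and strictly increasing in $x$, with $u(x,\cdot)\in L^1(P)$ for every $x$. Initial wealth is absorbed into $u$. Put $U(X)=E_P[u(X,\cdot)]$, interpreted as $-\infty$ if the negative part is not integrable. The object of study is

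(1) $\qquad v(Q)=\sup\{U(X):X\in C(Q)\}.$

Let $v_*$ be the supremum of $U(G_T)$ over bounded gains processes, and let $v^*=\sup_{Q\in\mathbb P}v(Q)$. Thus $v_*\le v(Q)\le v^*$.

For calculations, fix $Q_0\in\mathbb P$. The symbol $E$, martingales, and compensators refer to $Q_0$ unless another measure is named. Stopping times take values in $[0,T]\cup\{\infty\}$, with the conventions $M_\infty=M_T$ and $\mathcal F_\infty=\mathcal F$. The time $\sigma_B$ equals $\sigma$ on $B$ and $\infty$ elsewhere. Standard facts of stochastic calculus are taken from Jacod (1979).

A local martingale $N$ is *orthogonal* if $[N,Z^i]=0$ for all $i$. Because $Z$ is continuous, local martingales of finite variation are orthogonal. Moreover, every local martingale has a unique Kunita–Watanabe decomposition $M=M_0+G+N$, where $G$ is a gains process and $N$ is orthogonal with the same jumps as $M$.

A *tilt* is a bounded, nonnegative, orthogonal martingale with initial value 1. A *fortune* is a bounded, nonnegative process $1+G$ with $G$ a gains process. Such a process *starts at* $\sigma$ if it equals 1 on $[0,\sigma]$, and *ends at* $\sigma$ if it is constant from $\sigma$ on. The product of a tilt ending at $\sigma$ and a tilt starting at $\sigma$ is a tilt, and likewise for fortunes. The product of a tilt with a fortune, or with $Z^i$, is a martingale.

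**(2) Lemma.** *Let $M\ge0$, and let $\sigma_n$ be increasing stopping times, almost surely infinite for large $n$, such that each $M^{\sigma_n}$ is a martingale. Then*
$$M_0-E[M_T]=\lim_n E[M_{\sigma_n};\sigma_n<\infty],$$
*and $M$ is a martingale if and only if this limit is zero.*

*Proof.* One has $M_0=E[M_T;\sigma_n=\infty]+E[M_{\sigma_n};\sigma_n<\infty]$. Apply monotone convergence and the fact that $M$ is a supermartingale. ∎

**(3) Lemma.** *The supremum in (1) is unchanged if only gains processes that are bounded above are used.*

*Proof.* Suppose $G$ is a $Q$-martingale with $U(G_T)>-\infty$, and let $\kappa_m$ be the first time $G$ reaches $m$. Then
$$U(G_{\kappa_m})\ge E_P[u(G_T);\kappa_m=\infty]-E_P[|u(0)|;\kappa_m<\infty],$$
and the right side tends to $U(G_T)$. ∎

## 3. Main Results

Let $\sigma\le\tau\le T$ be stopping times. The market is *frozen from $\sigma$ to $\tau$* if $Z$ is almost surely constant on $[\sigma,\tau]$. It is *complete from $\sigma$ to $\tau$* if every bounded $\mathcal F_{\tau-}$-measurable random variable has the form $\eta+G_\tau$, where $\eta$ is $\mathcal F_\sigma$-measurable and $G$ is a bounded gains process vanishing on $[0,\sigma]$. Neither notion involves a reference measure.

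**(4) Condition.** For every stopping time $\tau$ with $0<\tau\le T$, there is a stopping time $\sigma\le\tau$ with $P(\sigma<\tau)>0$ such that the market is frozen or complete from $\sigma$ to $\tau$.

**(5) Theorem.** *Fix any concave, strictly increasing $u_0:\mathbb R\to\mathbb R$. The following are equivalent.*

*(a) Condition (4) holds.*

*(b) For every utility function, $v$ is constant on $\mathbb P$.*

*(c) For every probability measure $P'$ equivalent to $P$, $v$ is constant on $\mathbb P$ when $U(X)=E_{P'}[u_0(X)]$.*

*(d) A nonnegative value process $V_0+G$ that is a martingale under one member of $\mathbb P$ is a martingale under all of them.*

*In this case $v\equiv v_*$.*

Three lemmas are needed. Let $\mathbb M$ be the set of probability measures $R\ll P$ such that $E_R[G_T]=0$ for all bounded gains processes $G$. Such processes are then $R$-martingales. The first lemma uses (4) as a principle of backward induction.

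**(6) Lemma.** *Assume (4). If $Q\in\mathbb P$, $R\in\mathbb M$, and $X\in C(Q)\cap L^1(R)$, then $E_R[X]=0$.*

*Proof.* Let $G$ be the $Q$-martingale with $G_T=X$, let $D$ be the density process of $R$ relative to $Q$, and put $M_t=E_Q[D_TX\mid\mathcal F_t]$. Call a stopping time $\tau\le T$ good if $M=DG$ on $[\tau,T]$. The time $T$ is good, and so is the minimum of two good times. By right continuity, so is a decreasing limit of good times. Hence there is an almost surely smallest good time $\tau$. It suffices to show $\tau=0$.

Otherwise $\tau>0$ almost surely, since $\mathcal F_0$ is trivial. Take $\sigma$ from (4). For a stopping time $\rho$ with $\sigma\le\rho\le\tau$,
$$M_\rho=E_Q[D_\tau G_\tau\mid\mathcal F_\rho].$$
In the frozen case $G_\tau=G_\rho$, so $M_\rho=D_\rho G_\rho$.

In the complete case, $G_\tau$ is $\mathcal F_{\tau-}$-measurable by continuity. Its truncation $\xi_m$ at $\pm m$ therefore has a representation $\eta+G'_\tau$, and
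$$E_Q[D_\tau\xi_m\mid\mathcal F_\rho]=D_\rho(\eta+G'_\rho)=D_\rho E_Q[\xi_m\mid\mathcal F_\rho].$$
Both $G_\tau$ and $D_\tau G_\tau=M_\tau$ are $Q$-integrable, so letting $m\to\infty$ again gives $M_\rho=D_\rho G_\rho$.

Thus $\sigma$ is good, contradicting the minimality of $\tau$. ∎

The next lemma is a local version of the fact that a continuous incomplete market has martingale measures that are absolutely continuous but not equivalent; compare Delbaen (1992).

**(7) Lemma.** *If the market is not complete from $\sigma$ to $\tau$, then some tilt starting at $\sigma$ has, with positive probability, a zero in $[0,\tau)$.*

*Proof.* Suppose there is no such tilt. Three consequences will be drawn.

First, let $N$ be a continuous orthogonal local martingale vanishing on $[0,\sigma]$. The processes $1\pm\lambda N$, stopped on leaving $(0,2)$, are tilts. Hence $|N|<1/\lambda$ on $[0,\tau)$ for every $\lambda>0$, and $N=0$ on $[0,\tau]$.

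Second, let $S>\sigma$ be totally inaccessible, and let $\Lambda$ be the continuous compensator of $1_{\{t\ge S\}}$. For $\lambda>0$, let $\theta$ be the first time $\Lambda$ reaches $\lambda$. The local martingale
$$\frac{e^\lambda-1_{\{t<S\}}e^{\Lambda_t}}{e^\lambda-1},$$
stopped at $\theta$, is a tilt starting at $\sigma$. On $\{\Lambda_\tau>\lambda\}$ one has $\theta<\tau\wedge S$, so the tilt vanishes at $\theta$. It follows that $\Lambda_\tau=0$ and $Q_0(S\le\tau)=E[\Lambda_\tau]=0$.

Third, let $S$ be predictable and let $B\in\mathcal F_S$ be contained in $\{\sigma<S<\tau\}$. Put $p=Q_0(B\mid\mathcal F_{S-})$. For $\delta>0$,
$$1+1_{\{t\ge S\}}1_{\{p\le1-\delta\}}\frac{p-1_B}{1-p}$$
is a tilt starting at $\sigma$, and it vanishes at $S$ on $B\cap\{p\le1-\delta\}$. Hence $p=1$ on $B$. Since $E[p]=Q_0(B)$, this gives $1_B=p$, so $B\in\mathcal F_{S-}$.

Now write a bounded $\mathcal F_{\tau-}$-measurable variable as $H_\tau$ with $H$ bounded and predictable, and put $M_t=E[H_\tau\mid\mathcal F_t]$. This martingale is constant after $\tau$. By the second consequence it has no totally inaccessible jumps after $\sigma$.

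Let $S$ be predictable. By the third consequence, the event $\{\sigma<S<\tau\}$ and the restriction of $M_S$ to it are $\mathcal F_{S-}$-measurable. On the rest of $\{\sigma<S<\infty\}$ one has $M_S=H_{\tau\wedge S}$, which is also $\mathcal F_{S-}$-measurable. Hence $\Delta M_S=0$ on $\{\sigma<S<\infty\}$.

Thus $M-M^\sigma$ is continuous, and its orthogonal part vanishes by the first consequence. It is therefore a bounded gains process, and the market is complete from $\sigma$ to $\tau$. ∎

The third lemma rests on the familiar factorization of a density into a traded factor and an orthogonal factor, as in Schweizer (1995).

**(8) Lemma.** *Let $\sigma\le\rho$ satisfy $Q_0(\rho<\infty\mid\mathcal F_\sigma)>0$ on $\{\sigma<\infty\}$. For every $\varepsilon>0$ there are a fortune $Y$ and a strictly positive tilt $L$, both starting at $\sigma$ and ending at $\rho$, such that*
$$E[Y_TL_T;\ \sigma<\infty,\ \rho=\infty]<\varepsilon.$$

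*Proof.* Let $p$ be the indicated conditional probability, and let $M$ be the martingale with
$$M_T=\frac{\delta+1_{\{\rho<\infty\}}}{\delta+p}.$$
It starts at $\sigma$, ends at $\rho$, and is bounded and bounded away from zero. For small $\delta>0$,
$$E[M_T;\sigma<\infty,\rho=\infty]=E\Big[\frac{\delta(1-p)}{\delta+p};\sigma<\infty\Big]<\varepsilon.$$
Decompose $\int dM/M_-=G+N$. Since $[G,N]=0$, one has $M=\mathcal E(G)\mathcal E(N)$, where $\mathcal E$ is the stochastic exponential. Stop both factors when $|\log\mathcal E(G)|$ reaches $j$. They become a fortune and a strictly positive tilt, and bounded convergence preserves the inequality for large $j$. ∎

*Proof of Theorem (5).*

**(a) implies (b), with $v\equiv v_*$.** One may assume $v_*<\infty$. The functional $U$ is finite, concave, and norm continuous on $L^\infty$. By the Hahn–Banach theorem there is a continuous linear functional $\ell$, vanishing on terminal values of bounded gains processes, such that $U\le v_*+\ell$ on $L^\infty$.

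Since $U$ is increasing, $\ell$ is positive. If $A_n\downarrow\emptyset$, evaluation at $-\lambda1_{A_n}$ gives $\lambda\lim_n\ell(1_{A_n})\le v_*-U(0)$ for every $\lambda>0$. Hence $\ell$ is countably additive, and $\ell=yE_R$ for some $y\ge0$ and $R\in\mathbb M$.

Let $X\in C(Q)$ be bounded above, with $U(X)>-\infty$. For every $m$,
$$U(X)\le v_*+yE_R[X\vee(-m)].$$
If $y>0$, this forces $X\in L^1(R)$, and Lemma (6) gives $E_R[X]=0$. So $U(X)\le v_*$ whether or not $y=0$. Lemma (3) now gives $v(Q)=v_*$.

**(b) implies (c).** Take $u=u_0\cdot dP'/dP$.

**(c) implies (d).** Suppose $V=V_0+G\ge0$ is a martingale under $Q\in\mathbb P$ but not under $R\in\mathbb P$. Then $X=-G_T$ belongs to $C(Q)\cap L^1(R)$, with $X\le V_0$ and $E_R[X]>0$.

Let $g$ be the right derivative of $u_0$. The variable $1/g(X)$ is positive and bounded, so one can define $dP'/dR=a/g(X)$ with $a$ a normalizing constant. Since $u_0(0)-u_0(X)\le g(X)|X|$ on $\{X<0\}$, the variable $u_0(X)$ is $P'$-integrable. For $X'\in C(R)$, concavity gives
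$$E_{P'}[u_0(X')]\le E_{P'}[u_0(X)]+aE_R[X'-X]=E_{P'}[u_0(X)]-aE_R[X].$$
Therefore $v(R)<v(Q)$.

**(d) implies (a).** Suppose $\tau$ violates (4). A *position* is a quadruple $(\sigma,V,D,D')$ with the following properties. The stopping time $\sigma$ satisfies $\sigma<\tau$ on $\{\sigma<\infty\}$. The process $V$ is a fortune, $D$ and $D'$ are strictly positive tilts, and all three end at $\sigma$. Finally,

(9) $\qquad E[D_TV_T;\sigma<\infty]>1/2.$

For example, $(0,1,1,1)$ is a position.

Suppose $\rho$ is as in Lemma (8), with $\rho<\tau$ on $\{\rho<\infty\}$. Multiplying the integrand in (9) by $Y_TL_T$ leaves the expectation unchanged, and $D_TV_T$ is bounded. So $(\rho,VY,DL,D')$ is again a position when $\varepsilon$ is small. Call this *steering to $\rho$*. It will be used in two moves.

*The first move makes $E[D'_TV_T;\sigma<\infty]$ arbitrarily small.* For a tilt $L'$, let $\rho(L')$ be its first zero if that precedes $\tau$ strictly, and $\infty$ otherwise. If $B\in\mathcal F_\sigma$ is a nonnull subset of $\{\sigma<\infty\}$, then the market is not complete from $\sigma_B\wedge\tau$ to $\tau$. Lemma (7) supplies a tilt $L'$, starting at $\sigma_B\wedge\tau$, for which $\{Q_0(\rho(L')<\infty\mid\mathcal F_\sigma)>0\}$ is a nonnull subset of $B$.

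By exhaustion, countably many disjoint subsets $B_i$ of this kind, with tilts $L^i$, cover $\{\sigma<\infty\}$ almost surely. Replace $\sigma$ by $\sigma_{B_1\cup\dots\cup B_m}$, with $m$ large enough to retain (9), and put
$$L'=1+\sum_{i\le m}1_{B_i}(L^i-1).$$
This tilt starts at $\sigma$ and ends at $\rho(L')$. Steer to $\rho(L')$, and then multiply $D'$ by $\delta+(1-\delta)L'$. The result is a position. The last factor equals $\delta$ on $\{\rho(L')<\infty\}$, so a small $\delta>0$ achieves the aim.

*The second move makes $Q_0(\sigma<\infty)$ arbitrarily small.* Let $\alpha=\inf\{t\ge\sigma:Z_t\ne Z_\sigma\}$ and $\rho=\alpha_{\{\alpha<\tau\}}$. Put
$$B=\{\sigma<\infty,\ Q_0(\rho<\infty\mid\mathcal F_\sigma)=0\}.$$
The market is frozen from $\sigma_B\wedge\tau$ to $\tau$, so $B$ is null. Steer to $\rho$. The tilts will not be changed again in this move.

On $\{\rho<\infty\}$, choose an index $i$ such that $Z^i$ is nonconstant on every interval $[\rho,\rho+h]$. The choice can be made $\mathcal F_\rho$-measurable because the filtration is right continuous. Fix $j>1$. Let $Y$ be the fortune that starts at $\rho$ and follows $1+\lambda(Z^i-Z^i_\rho)$ until its exit time $\kappa$ from $(0,j)$. Put $\rho'=\kappa$ if $\kappa<\tau$ and $Y_\kappa=j$, and $\rho'=\infty$ otherwise. Then
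$$Q_0(\rho'<\infty)\le1/j,\qquad E[Y_T;\rho<\infty,\rho'=\infty]\le j\,Q_0(\rho<\infty,\kappa\ge\tau).$$
As $\lambda\to\infty$, $\kappa$ tends to $\rho$, so the last probability tends to zero. Hence $(\rho',VY,D,D')$ is a position for large $\lambda$, whatever $j$ is. This move does not increase $E[D'_TV_T;\sigma<\infty]$, because it only multiplies $V$ by a fortune starting at $\sigma$ and shrinks the event.

Alternating the two moves gives positions $(\sigma_n,V^n,D^n,D'^n)$ with

(10) $\qquad E[D'^n_TV^n_T;\sigma_n<\infty]\le2^{-n},\qquad E[(1+D^n_T+D'^n_T)(1+|Z_T|);\sigma_n<\infty]\le2^{-n}.$

The $\sigma_n$ increase and are eventually infinite, and each position agrees with its successor up to $\sigma_n$. They therefore define a nonnegative value process $V$ and strictly positive processes $D,D'$.

By (10) and Lemma (2), the processes $D$, $DZ^i$, $D'$, $D'Z^i$, and $D'V$ are martingales. Thus $dR=D_T\,dQ_0$ and $dQ=D'_T\,dQ_0$ define members of $\mathbb P$, and $V$ is a $Q$-martingale. But (9) and Lemma (2), applied to $DV$, give $E_R[V_T]\le1/2<V_0$. So (d) fails. ∎

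When $v$ is not constant, its typical value is its largest. The density argument in the next proof is essentially that of Delbaen and Schachermayer (1997).

**(11) Theorem.** *With the total variation metric, $\mathbb P$ is a Baire space. For every utility function, $\{Q:v(Q)=v^*\}$ contains a dense $G_\delta$ subset of $\mathbb P$.*

*Proof.* The set $\mathbb M$ is closed in $L^1(P)$. For a nonnegative value process $V$, the map $R\mapsto E_R[V_T]$ is lower semicontinuous on $\mathbb M$ and at most $V_0$. So $\{R:E_R[V_T]=V_0\}$ is a $G_\delta$ set. The map $R\mapsto P(dR/dP>0)$ is also lower semicontinuous. Taking $V=Z^i$ shows that $\mathbb P$ is a $G_\delta$ subset of $\mathbb M$, hence a Baire space.

Suppose $V$ is a martingale under some $Q\in\mathbb P$. Given $R\in\mathbb P$, let $D$ be its density process relative to $Q$. Let $\kappa_n$ be the first time $V+|Z|$ reaches $n$, and put $dR_n=D_{\kappa_n}dQ$. Then $R_n\to R$. For $M=V$ or $M=Z^i$, the process
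$$D^{\kappa_n}M=(DM)^{\kappa_n}+D_{\kappa_n}(M-M^{\kappa_n})$$
is a nonnegative $Q$-local martingale with terminal mean $E_R[M_{\kappa_n}]=M_0$. Hence $R_n\in\mathbb P$ and $V$ is an $R_n$-martingale. The measures making $V$ a martingale thus form a dense $G_\delta$ set.

By Lemma (3), there are gains processes $G^n\le c_n$, each a martingale under some member of $\mathbb P$, with $U(G^n_T)\to v^*$. Intersect the dense $G_\delta$ sets belonging to the processes $c_n-G^n$. ∎

## 4. The Case of Quasi-Left-Continuous Filtrations

Assume throughout this section that no martingale jumps at a predictable time. This holds for quasi-left-continuous filtrations, including those generated by Lévy processes. The aim is to compute $v^*$.

It is useful to have a clock for unhedgeable news. Choose bounded orthogonal martingales $N^1,N^2,\dots$ with the following property: for all rational $q<r$, the union of the events $\{\langle N^i\rangle_r>\langle N^i\rangle_q\}$ is the essential union of the corresponding events over all bounded orthogonal martingales. Put
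$$b=\sum_ic_i\langle N^i\rangle,\qquad\beta(\sigma)=\inf\{t\ge\sigma:b_t>b_\sigma\}\wedge T,$$
where the constants $c_i>0$ make $E[b_T]$ finite. The process $b$ is continuous. For $\sigma\le T$, every locally bounded orthogonal local martingale has constant bracket on $[\sigma,\beta(\sigma)]$, and so is constant there.

**(12) Lemma.** *The market is complete from $\sigma$ to $\tau$ if and only if $b_\sigma=b_\tau$ almost surely.*

*Proof.* Sufficiency follows from the Kunita–Watanabe decomposition. For necessity, let $N$ be a bounded orthogonal martingale that vanishes on $[0,\sigma]$ and is constant after $\tau$. Completeness gives $E[N_\tau\xi]=0$ for all bounded $\mathcal F_{\tau-}$-measurable $\xi$. Taking $\xi=\operatorname{sign}(N_t)1_{\{t<\tau\}}$ shows that $N=0$ on $[0,\tau)$. By stopping, the same holds for locally bounded $N$.

Apply this to $N=(N^i)^\tau-(N^i)^\sigma$ and to $[N]-\langle N\rangle$. Then $\langle N\rangle=0$ on $[0,\tau)$, and continuity gives $\langle N\rangle_\tau=0$. ∎

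Wherever the clock advances, there is an event that is rare under $Q_0$ but nearly certain under another reference measure.

**(13) Lemma.** *Let $\sigma\le\rho\le T$ and $0<\varepsilon<1$. There are a stopping time $S$, with $\sigma<S\le\rho$ on $\{S<\infty\}$, and a strictly positive tilt $L$, starting at $\sigma$ and ending at $S\wedge\rho$, such that*
$$Q_0(S<\infty)\le\varepsilon,\qquad E[L_T;\ S=\infty,\ b_\rho>b_\sigma]\le\varepsilon.$$

*Proof.* For an integer $m$, let $J$ count the times $t>\sigma$ at which $\max_{i\le m}|\Delta N^i_t|>1/m$. Its compensator $\Lambda$ is continuous.

Let $N$ be a linear combination of the continuous martingale parts of $N^i-(N^i)^\sigma$, $i\le m$. Choose the coefficients so that, almost surely, $\langle N\rangle_\rho>0$ whenever one of these parts has positive bracket at $\rho$. Almost every choice works, by Fubini's theorem, since a nonzero quadratic form vanishes only on a Lebesgue null set.

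The events $B_m=\{\langle N\rangle_\rho+\Lambda_\rho>0\}$ increase with $m$ and cover $\{b_\rho>b_\sigma\}$ almost surely. Fix $m$ so that the uncovered part has probability at most $\varepsilon^2/2$. For $\lambda>0$, consider the orthogonal local martingale
$$L^\lambda=\exp\big(\lambda N-\tfrac12\lambda^2\langle N\rangle-\lambda\Lambda\big)(1+\lambda)^J.$$
Let $S$ be the first time $t\le\rho$ at which $L^\lambda_t\ge1/\varepsilon$, and let $L$ be $L^\lambda$ stopped at $S\wedge\rho$. Then $L\le(1+\lambda)/\varepsilon$, so $L$ is a tilt and $Q_0(S<\infty)\le\varepsilon$.

On $\{S=\infty\}$ one has $L_T=L^\lambda_\rho<1/\varepsilon$. On $B_m$ one has $L^\lambda_\rho\to0$ as $\lambda\to\infty$. Bounded convergence gives the second inequality for large $\lambda$. ∎

Call a gains process $G$ *fair* if it is bounded above and $E[G_\tau\mid\mathcal F_\sigma]=G_\sigma$ whenever the market is complete from $\sigma$ to $\tau$. This does not depend on $Q_0$. Indeed, all members of $\mathbb P$ give the truncations of $G_\tau$ the same conditional expectations.

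**(14) Theorem.** *Under the assumption of this section, every utility function satisfies*
$$v^*=\sup\{U(G_T):G\text{ is fair}\}.$$

*Proof.* Lemma (3) shows that $v^*$ is at most the right side. For the converse, let $G\le c$ be fair, with $U(G_T)>-\infty$. The plan is to stop $G$ on a rare event so that it becomes a martingale under some reference measure.

Put $Y=1+c-G+|Z|$, and let $T_j$ be the first time $Y$ reaches $j$. Begin with $j_0=Y_0$, $\sigma_0=0$, and $D^0=1$. Suppose that $\sigma_n$ equals $T_{j_n}$ wherever it is finite, and that $D^n$ is a strictly positive tilt ending at $\sigma_n$ and bounded by $d_n$. Write $\sigma=\sigma_n\wedge T$ and $\beta=\beta(\sigma)$.

By Lemma (12) and fairness, the supermartingale $Y$ is a martingale between $\sigma$ and $\beta$. So for $j>j_n$,
$$j\,Q_0(\sigma_n<\infty,T_j\le\beta)=E[Y_\beta;\sigma_n<\infty,T_j\le\beta].$$
The right side tends to zero as $j\to\infty$. Choose $j_{n+1}\ge j_n+1$ to make it at most $2^{-n}/d_n$.

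Apply Lemma (13) with $\rho=(T_{j_{n+1}}\vee\sigma)\wedge T$ and some $\varepsilon_n\le2^{-n}/(d_nj_{n+1})$, obtaining $S_n$ and $L$. Put $D^{n+1}=D^nL$. Let $\sigma_{n+1}=T_{j_{n+1}}$ on $\{\sigma_n<\infty,S_n=\infty\}$, and $\sigma_{n+1}=\infty$ elsewhere. On $\{b_\rho=b_\sigma\}$ one has $\rho\le\beta$ and $L_T=1$. Consequently

(15) $\qquad j_{n+1}E[D^{n+1}_T;\sigma_{n+1}<\infty]\le2^{1-n}.$

The $\sigma_n$ are eventually infinite, so the $D^n$ define a strictly positive process $D$. Let $S=\inf_nS_n$. Since $S\wedge\sigma_n\le T_{j_n}$, the process $G^{S\wedge\sigma_n}$ is bounded. On $\{\sigma_n<\infty\}$, each of $1$, $Z^i$, and $c-G^S$ is at most $j_n$ at time $\sigma_n$. By (15) and Lemma (2), their products with $D$ are martingales. Thus $dQ=D_T\,dQ_0$ defines a reference measure with $G_S\in C(Q)$.

At most one $S_n$ is finite, and $G_S\ge-j_{n+1}$ on $\{S_n<\infty\}$. Since $\varepsilon_n$ is chosen after $j_{n+1}$, one can also arrange, for any given $\eta>0$, that
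$$E_P[1+|u(-j_{n+1})|;S_n<\infty]\le\eta2^{-n}.$$
Then $P(S<\infty)\le2\eta$ and $U(G_S)\ge E_P[u(G_T);S=\infty]-2\eta$. Letting $\eta\downarrow0$ gives $v^*\ge U(G_T)$. ∎

Fairness is a weak restriction. It does not exclude a doubling strategy, of the kind discussed by Harrison and Kreps (1979), whose rounds are separated by news.

**(16) Corollary.** *Under the assumption of this section, suppose that almost surely $Z$ is constant on no nondegenerate time interval. Then either $\mathbb P$ is a singleton, or every utility function satisfies*
$$v^*=E_P\big[\sup_xu(x,\cdot)\big].$$

*Proof.* Let $A=\{b_T>0\}$ and $p=Q_0(A)$. If $p=0$, every bounded martingale is a constant plus a gains process, and $\mathbb P$ is a singleton.

Suppose $p>0$. Since $A=\{\beta(0)<T\}$, Lemma (12) gives a bounded gains process $G'$ with $G'_T=1-1_A/p$. By Fubini's theorem, some fixed linear combination $\bar Z$ of the prices is almost surely nonconstant on every interval.

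Given numbers $\varepsilon_n>0$, choose $0<\delta_0<\delta_1<\cdots\uparrow\delta$ such that
$$Q_0(0<b_T<\delta)\le\varepsilon_0,\qquad Q_0(\delta_n\le b_T<\delta)\le\varepsilon_n.$$
Let $\theta_n$ be the first time $b$ reaches $\delta_n$. Then $\theta_n<\theta_{n+1}$ whenever $\theta_n$ is finite.

Define a value process $Y$, with $Y_0=1$, in rounds. Round 0 is played if $\theta_0<\infty$. Round $n$ begins at $\theta_n$ with $Y=2^n$. One holds $\lambda_n$ units of $\bar Z$ until $Y$ reaches $0$ or $2^{n+1}$, or until time $\theta_{n+1}\wedge T$. The round *fails* if $\theta_{n+1}=\infty$ or neither level is reached. Round $n+1$ is played exactly when round $n$ reaches $2^{n+1}$ without failing.

For large constants $\lambda_n$, round $n$ fails with probability at most $2\varepsilon_n$. It is played with probability at most $2^{-n}$, by the maximal inequality. Hence only finitely many rounds are played, and $Y-1$ is a gains process.

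If $b_\sigma=b_\tau$, no round begins in $(\sigma,\tau]$. Then $Y$ has an $\mathcal F_\sigma$-measurable bound on $[\sigma,\tau]$, so $E[Y_\tau\mid\mathcal F_\sigma]=Y_\sigma$. Therefore, for any $m>0$, the process $G=m\big(G'+(1-Y)/p\big)$ is fair. Its terminal value is
$$G_T=m+\frac mp(1_{A^c}-Y_T).$$

This equals $m$ unless $0<b_T<\delta_0$ or some round fails. In the first case $Y_T=1$, and if round $n$ fails then $Y_T\le2^{n+1}$. These bounds do not depend on the $\varepsilon_n$, which can therefore be chosen so that $U(G_T)\ge U(m)-1/m$. Apply Theorem (14) and let $m\to\infty$. ∎

*Remark.* Pliska (1984, Sec. 2) proposed a heavy utility penalty on bankruptcy as a substitute for nonnegative wealth. Take any sequence of utility functions that agree for nonnegative wealth and impose increasingly severe finite penalties on debt. In an incomplete market covered by Corollary (16), Theorem (11) provides one reference measure under which none of these penalties lowers the value at all.

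## 5. Example: Exponential Utility

Let $u(x)=-e^{-x}$. Say that $Q\in\mathbb P$ has *exponential form with level $h$* if

(17) $\qquad dQ/dP=e^{h-X}\quad\text{for some }X\in C(Q).$

Then $h=E_Q[\log(dQ/dP)]$ is the relative entropy. For $X'\in C(Q)$, Jensen's inequality gives $E_P[e^{-X'}]=e^{-h}E_Q[e^{X-X'}]\ge e^{-h}$. So $X$ is optimal, and with $F=dP/dQ$,

(18) $\qquad X=\log F-E_Q[\log F],\qquad v(Q)=-\exp(E_Q[\log F])=-e^{-h}.$

Up to normalization, these are the complete market formulas of Pliska (1984, Sec. 5). The next result shows that they hold for a continuum of reference measures, all with different values.

**(19) Theorem.** *Suppose all martingales are continuous and $Q_0$ has exponential form with level $h$. Suppose there are a gains process $W$ and an orthogonal martingale $B$ with $\langle W\rangle_t=\langle B\rangle_t=t$. Then for every $k>0$, some $Q\in\mathbb P$ has exponential form with level $h+k$.*

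In a model driven by $d$ Brownian motions, such $W$ and $B$ exist whenever the rank of the volatility matrix stays between $1$ and $d-1$.

*Proof.* Let $X^0$ be the wealth in (17) for $Q_0$, let $G^0$ be its martingale, and put $M_t=E[\,|X^0|+|Z_T|\mid\mathcal F_t]$. Let $\rho_n$ be the first time $\max(t/T,M_t-M_0)$ reaches $1-2^{-n}$. These times increase strictly to a limit $\rho\le T$, and $M\le M_0+1$ up to $\rho$.

Set $\gamma=\gamma_n$ on $(\rho_n,\rho_{n+1}]$, where the constants $\gamma_n>0$ satisfy $Q_0(\gamma_n^2(\rho_{n+1}-\rho_n)<1)\le2^{-n}$. By the Borel–Cantelli lemma, the clock $s=\int_0^t\gamma^2$ maps $[0,\rho)$ onto $[0,\infty)$. On this clock, $\int\gamma\,dW$ and $\int\gamma\,dB$ become independent Brownian motions $W'$ and $B'$. Solve

(20) $\qquad dr=\sqrt{1-1/r}\;dW'-\dfrac{dB'}{\sqrt r}+\dfrac{ds}{2r},\qquad r_0=2+k,$

until the first time $\zeta$ at which $r=2$. The coefficients are bounded and Lipschitz on $[2,\infty)$. The solution is a Bessel process of dimension two, so $\zeta<\infty$ almost surely. Up to $\zeta$, put
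$$G=\int\sqrt{1-1/r}\;dW',\qquad L=\exp\Big(\int\frac{dB'}{\sqrt r}-\int\frac{ds}{2r}\Big).$$
Equation (20) says $r-r_0=G-\log L$. Hence $L_\zeta=e^{k+G_\zeta}$.

For finite $s$, Novikov's criterion shows that $L_{s\wedge\zeta}$ is a probability density. Under the corresponding measure, Girsanov's theorem changes the drift of $r$ to $-1/(2r)$, that of a Bessel process of dimension zero. Such a process avoids zero until time $s$ with probability $1-e^{-r_0^2/(2s)}$ (Revuz and Yor, 1999, Ch. XI). Therefore
$$E[L_s;\zeta>s]\le r_0^2/(2s).$$
It follows that $E[L_\zeta]=1$. The equivalent measure $dQ=L_\zeta\,dQ_0$ satisfies $Q(\zeta>s)\le r_0^2/(2s)$, and so $E_Q[\sqrt\zeta]<\infty$.

Return to the original clock, keeping $G$ and $L$ constant after $r$ reaches 2. Then $G$ is a gains process with $\langle G\rangle_T\le\zeta$, and $L$ is orthogonal. All gains processes are thus $Q$-local martingales. The Burkholder–Davis–Gundy inequality shows that $G$ is a $Q$-martingale.

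Let $Y$ be $G^0$ or one of the $Z^i$. Since $|Y|\le M$, the process $Y^\rho$ is bounded, hence a $Q$-martingale. Moreover $L(Y-Y^\rho)=L_\rho(Y-Y^\rho)$ is a $Q_0$-martingale, because $E[L_\rho|Y_T|]\le M_0+1$. So $Y$ is a $Q$-martingale.

Thus $Q\in\mathbb P$, the wealth $X=X^0-G_T$ belongs to $C(Q)$, and $dQ/dP=e^{h+k-X}$. ∎

Frei, Mocha, and Westray (2012) also used a time change to obtain a continuum of solutions, in their case to the backward equation for power utility in a complete market. Their extra solutions fail the martingale condition used to verify optimality. Here the density and the wealth are both true martingales.

**(21) Corollary.** *Suppose all martingales are continuous, and the local martingale measure of minimal relative entropy has finite entropy $h$ and belongs to $\mathbb P$. Take it as $Q_0$, and suppose $W$ and $B$ exist as in Theorem (19). Then $\{v(Q):Q\in\mathbb P\}=[-e^{-h},0]$.*

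*Proof.* For locally bounded prices admitting an equivalent local martingale measure of finite entropy, the minimal entropy measure has the form (17), and $v_*=-e^{-h}$ (Delbaen et al., 2002; Kabanov and Stricker, 2002). This gives the lower endpoint. Theorem (19) gives the interior. Since $\langle W\rangle_t=t$, the prices are constant on no interval, so Corollary (16) and Theorem (11) give the value $0$. ∎

## 6. Example: Geometric Brownian Motion

Keep the exponential utility, and let $dZ/Z=\mu\,dt+\nu\,dW^P$, where $W^P$ is a Brownian motion under $P$ and $\nu>0$. Put $\theta=\mu/\nu$ and $W_t=W^P_t+\theta t$. In the filtration of $W^P$, Pliska's solution is $X^0=\theta W_T$, with value $-e^{-\theta^2T/2}$.

Now let the investor also observe news that is independent of $W^P$ under $P$. By Lévy's theorem, $W$ is a Brownian motion under every reference measure. So the law of $Z$ is the same under all of them, and $X^0$ is always attainable. Yet the outcome depends on how the news arrives.

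*Coin tosses at finitely many dates, or at dates decreasing to zero.* Given $\tau>0$, let $t$ be the latest date, counting $0$, with $P(\tau>t)>0$. The market is complete from $\tau\wedge t$ to $\tau$. Hence (4) holds, and every reference measure gives Pliska's value.

*Coin tosses at dates $t_n$ increasing to $T$, discontinued after the first head.* Only finitely many tosses occur. Nevertheless (4) fails when $\tau$ is the date of the first head. Indeed, if $P(\sigma<\tau)>0$, then for some $n$ the martingale $Q_0(\tau=t_n\mid\mathcal F_t)$ jumps in $(\sigma,\tau]$ with positive probability. The market is therefore not complete from $\sigma$ to $\tau$, and it is never frozen. By Theorem (5), the value depends on the reference measure for some equivalent belief $P'$.

*A Poisson process.* Corollary (16) applies. Under the original belief $P$, a generic reference measure gives the value $0$.

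*A second Brownian motion $B$.* The values fill $[-e^{-\theta^2T/2},0]$, and the optimal strategies can be written down. Since $W$ remains a Brownian motion, the localization in the proof of Theorem (19) is unnecessary, and one may take $\gamma_t=(T-t)^{-1/2}$. Run (20) on the clock $s(t)=\log(T/(T-t))$. Under the resulting reference measure, it is optimal to hold the discounted amount
$$\phi_tZ_t=\frac{\mu}{\nu^2}-\frac1\nu\sqrt{\frac{1-1/r_{s(t)}}{T-t}}\;1_{\{s(t)\le\zeta\}}$$
in the risky security, and the certainty equivalent is $\theta^2T/2+k$. The first term is Pliska's strategy. The second adds an arbitrary amount $k$ to the certainty equivalent, even when $\mu=0$.

## 7. Concluding Remarks

For continuous prices, Condition (4) marks the exact extent to which the reference measure can be left arbitrary. Outside that class of markets it is a substantive part of the model. Section 5 shows that finite entropy does not remove the ambiguity, even together with the existence of an optimal wealth satisfying the usual first order condition.

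Three matters are left open. The first is the characterization when prices jump; continuity was used in Lemmas (6) through (8) and to make large bets in short times. The second is a formula for $v^*$ when martingales can jump at predictable times and (4) fails. The third is whether $v(\mathbb P)$ is an interval in general, which has been proved here, for nonconstant $v$, only in the exponential setting of Corollary (21).
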